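\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}\tau}}

\begin{document}

\begin{center}
{\Large\bf Sharp conditions for the almost global stability\\[1ex]
of a grid-connected synchronous generator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract.} We consider the fourth order model of a synchronous
generator (SG) with constant field current and frequency droop,
connected to an infinite bus. The known tests for its almost global
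asymptotic stability are only sufficient. We prove that if the damping
exceeds an explicit bound, then the SG is almost globally
asymptotically stable {\em if and only if} it has two equilibrium
points modulo $2\pi$. This bound does not depend on the mechanical
torque, and it stays finite as the stator resistance tends to zero.
Under another lower bound on the damping, which does not involve the
inertia, we locate the stability boundary from both sides: up to an
explicit error, it is Tricomi's critical curve for the damped pendulum.
We also give sufficient conditions that strictly contain those of
Natarajan and Weiss and need no hyperbolicity assumption. As an
application, we prove that their 500\,kW synchronverter is almost
globally asymptotically stable without a virtual inductor, which they
observed in simulations and left unproved.

{\bf Key words.} synchronous machine, infinite bus, almost global
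asymptotic stability, pole slipping, damped pendulum, synchronverter.

{\bf AMS classification.} 34D23, 93D20, 93D30.
\end{quote}

\section{Introduction}

A synchronous generator (SG) tied to a strong grid is pulled towards
synchronous rotation by its electromagnetic torque. This pull does not
always prevail: a machine with a stable operating point may, from other
initial states, slip poles forever. We consider a round rotor SG with
constant field current, frequency droop and no damper windings,
connected to an infinite bus, and we keep the stator dynamics. The same
equations describe a synchronverter \cite{ZW} with constant field
current. Our question is: {\em for which parameters does this machine
synchronize from almost every initial state, and for which does it
not?}

If the stator dynamics is neglected, the classical model is a damped
pendulum with normalized damping $\alpha$ and torque $\beta$. The
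answer is then due to Tricomi \cite{Tr} and Amerio \cite{Am}: the
boundary is a curve $|\beta|=\beta_c(\alpha)$. For the fourth order
model, Natarajan and Weiss \cite[Theorem 6.3]{NW} proved almost global
asymptotic stability when the equilibrium points are hyperbolic and two
inequalities hold on a whole interval. They noted that this test seems
conservative, and they described a 500\,kW synchronverter which fails
it but appears stable in simulations. Barabanov, Schiffer, Ortega and
Efimov \cite{BSOE} obtained other sufficient conditions. They use an
energy function to show that bounded trajectories converge, and the
cell structures of Leonov and Noldus to prove boundedness. An
input-to-state stability variant is in \cite{SEOB}, and a recent local
result based on dissipativity is in \cite{Ji}. We know of no earlier
result for this model that matches a sufficient condition for almost
global stability with a necessary one.

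Our main result, Theorem \ref{main}, does this. Let $D_p$ be the
damping, $J$ the inertia, $K$ the peak synchronizing torque, $B$ the
square of the rotor flux divided by the stator inductance $L_s$, and
$L_sz$ the stator impedance at the grid frequency. If
\begin{equation}\label{strong}
 D_p\geq 3\sqrt{JK}\qquad\text{and}\qquad D_p|z|\geq\max\{20K,10B\},
\end{equation}
then the SG is almost globally asymptotically stable exactly when
$|\beta|<1$, that is, for every torque short of the pull-out limits. If
we assume only that $D_p|z|>B$, then for any inertia the stability
boundary is Tricomi's curve up to an explicit error. For the main
example of \cite{NW} this error is below $2\%$. Finally, we give
sufficient conditions for every $D_p$ above a number $D_*<B/(2|z|)$.
They contain \cite[Theorem 6.3]{NW} and settle the example left open
there. When $D_p<D_*$, stability fails for all large $J$.

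The model is recalled in Section 2. In Section 3 we write the exact
swing equation of \cite{NW} in state space form, and in Section 4 we
reduce the problem to bounding the power angle, following the scheme of
\cite{BSOE}. Section 5 treats a perturbed pendulum. The main result is
proved in Section 6 and applied in Section 7. The comparison with a
pendulum under constant torque comes from \cite{NW} and from Leonov's
nonlocal reduction \cite{LPS}. Our estimates of these two kinds do not
reach $|\beta|=1$ when the stator resistance is small, because the
stator transient then decays slowly while the potential barrier
disappears. For this case we construct a Lyapunov function containing a
staircase whose step width follows the stator transient (Lemma
\ref{stair}). To our knowledge this construction is new.

We do not obtain an exact criterion for all parameter values, and the
constants in \eqref{strong} have not been optimized.

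\section{Model of the grid-connected SG}

We use the model \cite[(2.9)]{NW}:
\begin{equation}\label{SG}
\begin{aligned}
 L_s\frac{{\rm d}i_d}{{\rm d}t}&=-R_si_d+\omega L_si_q+V\sin\delta,\\
 L_s\frac{{\rm d}i_q}{{\rm d}t}&=-\omega L_si_d-R_si_q-mi_f\omega
   +V\cos\delta,\\
 J\frac{{\rm d}\omega}{{\rm d}t}&=mi_fi_q-D_p\omega+T_m,\qquad
 \frac{{\rm d}\delta}{{\rm d}t}=\omega-\omega_g .
\end{aligned}
\end{equation}
The state consists of the stator currents $i_d,i_q$, the rotor speed
$\omega$ and the power angle $\delta\in\mathbb R$. The stator
resistance $R_s$, the rotor flux $mi_f$, the grid voltage $V$, the grid
frequency $\omega_g$ and $L_s,J,D_p$ are positive constants. The torque
constant $T_m$ may be any real number.

Put $p=R_s/L_s$ and $z=p+j\omega_g=|z|e^{j\phi}$, where $j^2=-1$ and
$\phi\in(0,\pi/2)$. Define
\begin{equation}\label{const}
 K=\frac{mi_fV}{L_s|z|},\qquad B=\frac{(mi_f)^2}{L_s},\qquad
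 D_*=\frac{B}{|z|}\sin^2\frac\phi2,
\end{equation}
\begin{equation}\label{ab}
 \alpha=\frac{D_p}{\sqrt{JK}},\quad
 \beta=\frac{T_m-D_p\omega_g-B\sin\phi\cos\phi}{K},\quad
 \kappa=\frac{B}{D_p|z|},\quad \kappa_*=\frac{D_*}{D_p}.
\end{equation}
Here $\alpha$ and $\beta$ are the same as in \cite{NW}. Only $\beta$
depends on $T_m$, and $\kappa_*<\kappa/2$.

\begin{definition}
As in \cite{NW}, an equilibrium point is {\em stable} if the
linearization there is exponentially stable. The SG is {\em almost
globally asymptotically stable} (aGAS) if every trajectory converges to
an equilibrium point, and the limit is stable for almost every initial
state. We say that the SG {\em slips} if $|\delta(t)|\to\infty$ for all
initial states in some nonempty open set. A SG that slips is not aGAS.
\end{definition}

\section{The exact swing equation in state space form}

The complex current $I=i_d+ji_q$ satisfies
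\[
 \frac{{\rm d}I}{{\rm d}t}=-(p+j\omega)I
 +\frac{j}{L_s}\left(Ve^{-j\delta}-mi_f\omega\right).
\]
Introduce the variables
\[
 \eta=\delta+\phi+\frac{3\pi}2,\qquad v=\frac{D_p}{K}(\omega-\omega_g),
 \qquad w=\frac{mi_f}{K}\left(I-\frac{j(Ve^{-j\delta}-mi_f\omega_g)}
 {L_sz}\right).
\]
Differentiation gives
${\rm d}w/{\rm d}t=-(p+j\omega)w-j(\omega-\omega_g)Bp/(Kz)$, and the
torque is $mi_fi_q=-K\sin\eta-B\sin\phi\cos\phi+K\Im w$. From now on a
dot denotes the derivative with respect to $\tau=Kt/D_p$. With
\[
 \mu=\alpha^{-2},\quad Z=\frac{D_pz}{K},\quad r=\Re Z,\quad
 c=\kappa re^{-j\phi},\quad f(\eta)=\beta-\sin\eta,\quad\gamma=\Im w,
\]
the model \eqref{SG} becomes
\begin{equation}\label{ESE}
 \dot\eta=v,\qquad \mu\dot v=f(\eta)-v+\gamma,\qquad
 \dot w=-(Z+jv)w-jcv .
\end{equation}
In the time $\alpha\tau$ the first two equations read
$\eta''+\alpha\eta'+\sin\eta=\beta+\gamma$. Thus $\gamma$ is the
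forcing term in the exact swing equation \cite[(6.3)]{NW}.

The substitution $(\eta,v,w)\mapsto(-\eta,-v,\bar w)$ turns \eqref{ESE}
into the same system with $(\beta,\phi,Z)$ replaced by
$(-\beta,-\phi,\bar Z)$. None of our lemmas depends on the sign of
$\phi$. Hence we may assume that $\beta\geq0$ when applying them.

For almost every $\tau$ we have
\begin{equation}\label{abs}
 \ddt|w|\leq-r|w|+\kappa r|v|,\qquad \mu\ddt|v|\leq-|v|+|f|+|w|,
\end{equation}
where $f$ stands for $f(\eta)$. Also, $\zeta=w+c$ satisfies
$\dot\zeta=-(Z+jv)\zeta+Zc$, so that
\begin{equation}\label{zeta}
 \ddt|\zeta|\leq-r\left(|\zeta|-\kappa|Z|\right).
\end{equation}
Therefore $w$ and $v$ are bounded along every solution, and all
solutions are global.

We shall also use an exact form of the usual averaging step. Divide the
last equation of \eqref{ESE} by $Z$, take the imaginary part and add
the second equation. With $h=\Im(w/Z)$ this gives
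\begin{equation}\label{normal}
 \ddt(\mu v+h)=f-av-v\Re\frac wZ,\qquad
 a=1+\Re\frac cZ=1+\kappa\cos\phi\cos2\phi .
\end{equation}

\begin{lemma}\label{bounds}
Suppose that $\kappa<1$ and put
\begin{equation}\label{vm}
 \ell=\min\{1,2\alpha\},\qquad v_m=\frac{|\beta|+\ell}{1-\kappa}.
\end{equation}
Every solution of \eqref{ESE} has $\limsup|v|\leq v_m$ and
$\limsup|w|\leq\kappa v_m$. If $|v(0)|\leq|\beta|+\kappa v_m$ and
$|w(0)|\leq\kappa v_m$, then $|v|\leq v_m$ and $|w|\leq\kappa v_m$ for
all $\tau\geq0$.
\end{lemma}

\begin{proof}
Suppose that $|\beta+\gamma|\leq d$ on a time interval. There
$\mu\ddt|v|\leq1+d-|v|$, and $F=\mu v^2/2-\cos\eta$ satisfies
$\dot F\leq|v|(d-|v|)$. If $F\geq1+\mu d_1^2/2$ with $d_1>d$, then
$|v|\geq d_1$ and $\dot F\leq-d_1(d_1-d)$. On the other hand,
$F\leq1+\mu d^2/2$ implies $v^2\leq d^2+4\alpha^2$. Hence
$|v|\leq d+\ell$ on the whole interval if $|v|\leq d$ at its start.
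If the interval is unbounded, then $\limsup|v|\leq d+\ell$ for any
starting value.

Let $v_\infty=\limsup|v|$. By \eqref{abs},
$\limsup|w|\leq\kappa v_\infty$. So
$v_\infty\leq|\beta|+\kappa v_\infty+\ell$, which proves the first
claim. For the second, take any $g>\kappa v_m$, so that
$\kappa(|\beta|+g+\ell)<g$. As long as $|w|\leq g$ we have
$|v|\leq|\beta|+g+\ell$, and then \eqref{abs} prevents $|w|$ from
reaching $g$. Now let $g$ decrease to $\kappa v_m$.
\end{proof}

\section{Equilibrium points and a dichotomy}

The equilibrium points of \eqref{ESE} are $(\eta^e,0,0)$ with
$\sin\eta^e=\beta$. There are two of them modulo $2\pi$ exactly when
$|\beta|<1$. There are none if $|\beta|>1$, and if $|\beta|=1$ then the
linearization is singular. Thus $|\beta|<1$ is necessary for the SG to
be aGAS.

Put $S=|w|^2/(2\kappa r)$. From \eqref{ESE},
\begin{equation}\label{diss}
 \dot S+v\gamma=-\frac{|w|^2}{\kappa}+v\Im\left[(1-e^{j\phi})w\right]
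 \leq-\frac{|w|^2}{\kappa}+2\left|\sin\frac\phi2\right||v||w| .
\end{equation}

\begin{lemma}\label{dich}
Suppose that $D_p>D_*$. Then every solution of \eqref{ESE} either
converges to an equilibrium point or satisfies
$\beta\eta(\tau)\to+\infty$. If moreover $0\leq\beta<1$ and $\eta$ is
bounded above along every solution, then the SG is aGAS, and exactly
one of its two equilibrium points (modulo $2\pi$) is stable.
\end{lemma}

\begin{proof}
Let $E=\mu v^2/2-\cos\eta-\beta\eta+S$, so that
$\dot E=-v^2+v\gamma+\dot S$. Since $\kappa\sin^2(\phi/2)=\kappa_*<1$,
\eqref{diss} gives $\dot E\leq-c_0(v^2+|w|^2)$ for some $c_0>0$. If
$E\to-\infty$, then $\beta\eta\to+\infty$. Otherwise $v,w\in L^2$.
As $\dot v,\dot w,\ddot v$ are bounded, Barb\u alat's lemma shows that
$v$, $w$ and then $\dot v$ tend to zero. Hence $f(\eta)\to0$. Since $f$
is periodic with isolated zeros, $\eta$ converges.

Now let $|\beta|<1$. The linearization at $(\eta^e,0,0)$ is
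\[
 \dot x=v,\qquad\mu\dot v=-x\cos\eta^e-v+\Im w,\qquad\dot w=-Zw-jcv,
\]
with $\cos\eta^e\neq0$. It also satisfies \eqref{diss}. Hence
$E_2=(x^2\cos\eta^e+\mu v^2)/2+S$ has
$\dot E_2\leq-c_0(v^2+|w|^2)$. A periodic or constant solution must
have $v=w=0$, and then $x=0$. So the equilibrium point is hyperbolic.
If $\cos\eta^e>0$, then $E_2$ is positive definite and the point is
stable. If $\cos\eta^e<0$, then a solution with $E_2(0)<0$ cannot tend
to zero, so the point is unstable. Finally, by \cite[Lemma 3.5]{NW},
hyperbolicity of all equilibrium points and convergence of all
trajectories together imply that the SG is aGAS.
\end{proof}

\begin{remark}\label{weight}
The use of an energy function to prove convergence of the bounded
trajectories of \eqref{SG} is due to \cite{BSOE}. The weight given to
$|w|^2$ matters. The physical magnetic energy corresponds to
$S\cos\phi$ in place of $S$, and with it the above argument would need
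$D_p>B\sin^2\phi/(4p)$. Unlike $D_*$, this bound blows up as
$R_s\to0$.
\end{remark}

\section{Barriers for a perturbed pendulum}

The phase plane curves $\psi'=y(\psi)$ of the pendulum
$\psi''+\alpha_0\psi'+\sin\psi=\beta_0$ satisfy
\begin{equation}\label{pend}
 y(\psi)y'(\psi)=\beta_0-\sin\psi-\alpha_0y(\psi).
\end{equation}
We quote the classical description of these curves from
\cite{Tr,Am}, see also \cite[Ch.~3]{LPS}. The estimate \eqref{Hayes} is
due to Hayes \cite{Ha}, see also \cite[Theorem 5.3]{NW}.

\begin{theorem}\label{Tricomi}
There is a nondecreasing function $\beta_c:(0,\infty)\to(0,1]$ with the
following properties.

{\rm(i)} If $0\leq\beta_0<\beta_c(\alpha_0)$, then the stable manifold
of the saddle $(\pi-\arcsin\beta_0,0)$ is the graph of a smooth
solution $y:\mathbb R\to\mathbb R$ of \eqref{pend}. It vanishes only at
the saddle, and $y(\psi)\to\mp\infty$ as $\psi\to\pm\infty$.

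{\rm(ii)} If $\beta_0>\beta_c(\alpha_0)$, then \eqref{pend} has a
positive $2\pi$-periodic solution.

{\rm(iii)} We have $\beta_c(\alpha_0)=1$ for $\alpha_0\geq\sqrt2$, and
\begin{equation}\label{Hayes}
 \beta_c(\alpha_0)\geq\alpha_0\sqrt{1-\alpha_0^2/4}\qquad
 \text{for }\ \alpha_0\leq\sqrt2 .
\end{equation}
\end{theorem}

\begin{lemma}\label{slope}
The solutions in {\rm(i)} and {\rm(ii)} satisfy
$|y'+\alpha_0|\leq\alpha_0+1$.
\end{lemma}

\begin{proof}
The function $q=y'+\alpha_0$ is smooth and equals
$(\beta_0-\sin\psi)/y$ where $y\neq0$. It is periodic or tends to zero
at $\pm\infty$, so $|q|$ attains its maximum at a point where $y''=0$.
Differentiating \eqref{pend}, at that point we get
$q(q-\alpha_0)=-\cos\psi\leq1$. Hence $-1\leq q\leq\alpha_0+1$ there.
\end{proof}

The next lemma is a relative of \cite[Lemmas 5.1 and 5.2]{NW}. It
allows a perturbation in the angle equation as well, which we need in
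order to use \eqref{normal}.

\begin{lemma}\label{barrier}
Let $b>0$, $\beta\geq0$ and $\varepsilon\geq0$. Consider
\begin{equation}\label{pert}
 \dot\eta=u+e_1,\qquad
 \alpha^{-2}\dot u=\beta-\sin\eta-b\dot\eta+e_2,
\end{equation}
with continuous $e_1,e_2$, and put $e=|e_2|+(b+1/\alpha)|e_1|$.

{\rm(i)} If $\beta+\varepsilon<\beta_c(b\alpha)$, $u$ is bounded and
$\limsup e\leq\varepsilon$, then $\eta$ is bounded above.

{\rm(ii)} If $\beta-\varepsilon>\beta_c(b\alpha)$, then there is a
nonempty open set $\mathcal O\subset\mathbb R\times(0,\beta/b)$ such
that $\inf_{\tau\geq0}u>0$ whenever $(\eta(0),u(0))\in\mathcal O$ and
$e\leq\varepsilon$ for all $\tau\geq0$.
\end{lemma}

\begin{proof}
Let $y$ be a solution from Theorem \ref{Tricomi} with
$\alpha_0=b\alpha$, possibly translated by a multiple of $2\pi$, and
put $G=u-\alpha y(\eta)$. At any time when $G=0$, \eqref{pend} and
\eqref{pert} give
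\[
 \alpha^{-2}\dot G=\beta-\beta_0+e_2-\frac{y'(\eta)+b\alpha}{\alpha}e_1.
\]
So by Lemma \ref{slope},
\begin{equation}\label{contact}
 G=0\quad\Longrightarrow\quad
 |\alpha^{-2}\dot G-(\beta-\beta_0)|\leq e .
\end{equation}

(i) Choose $\beta_0\in(\beta+\varepsilon,\beta_c(b\alpha))$ and a time
$\tau_0$ after which $e<\beta_0-\beta$. Translate $y$ to the right
until $G(\tau_0)<0$. By \eqref{contact}, $G$ stays negative. Thus
$y(\eta)$ is bounded below, and so $\eta$ is bounded above.

(ii) Choose $\beta_0\in(\beta_c(b\alpha),\beta-\varepsilon)$ and let
$y$ be the periodic solution. Integrating \eqref{pend} over a period,
we see that the mean of $\alpha y$ is $\beta_0/b<\beta/b$. Hence
$\mathcal O=\{(\eta,u)\mid\alpha y(\eta)<u<\beta/b\}$ is nonempty. For
a solution starting in $\mathcal O$, \eqref{contact} keeps $G$
positive, so that $u>\alpha\min y>0$.
\end{proof}

\section{Stability boundary of the SG connected to the bus}

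We need two more ways of bounding $\eta$. The first is Leonov's
nonlocal reduction \cite{LPS}, applied with the storage function $S$.
Define the {\em effective damping} $\hat\alpha\geq0$ by
\begin{equation}\label{ahat}
 \hat\alpha^2=\max_{0\leq\lambda<r}4\lambda\left(1-\mu\lambda
 -\frac{\kappa_*r}{r-\lambda}\right)
 =\max_{0\leq s<p}\frac{4s}{K}\left(D_p-Js-\frac{D_*p}{p-s}\right).
\end{equation}
It does not depend on $T_m$, and it is positive exactly when $D_p>D_*$.

\begin{lemma}\label{Leonov}
If $D_p>D_*$ and $0\leq\beta<\beta_c(\hat\alpha)$, then $\eta$ is
bounded above along every solution of \eqref{ESE}.
\end{lemma}

\begin{proof}
Let $\lambda\in(0,r)$ attain the maximum in \eqref{ahat}. Completing
the square in \eqref{diss} gives
$\dot S+v\gamma+2\lambda S\leq\kappa_*rv^2/(r-\lambda)$. Take $y$ from
Theorem \ref{Tricomi}(i) with $(\alpha_0,\beta_0)=(\hat\alpha,\beta)$.
Translate it by a multiple of $2\pi$ so that at $\tau=0$ we have
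$y(\eta)>0$ and $U=\mu v^2/2+S-y(\eta)^2/2<0$. Then
\[
 \dot U+2\lambda U\leq-\frac{\hat\alpha^2}{4\lambda}v^2
 +\hat\alpha yv-\lambda y^2\leq0 .
\]
Hence $U$ stays negative, and $\eta$ never reaches the zero of $y$.
\end{proof}

Since $\hat\alpha^2\leq4r$, this lemma is weak when $R_s$ is small. The
next lemma covers that case, and we first describe its idea. A turn of
the rotor adds about $\kappa r$ to an envelope $Q$ of the stator
transient. By \eqref{normal}, the transient can push the rotor past
$\eta=\pi/2$ only with a speed of order $Q^2$. Crossing an interval of
length comparable to $Q$ then takes a time of order $1/Q$ at least,
during which $Q$ loses about $r$. For small $\kappa$ the loss exceeds
the gain, however small $r$ may be.

\begin{lemma}\label{stair}
Suppose that $\mu\leq1/9$, $\kappa\leq1/10$, $|Z|\geq20$, $r\leq1$ and
$0\leq\beta<1$. Then $\eta$ is bounded above along every solution of
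\eqref{ESE}.
\end{lemma}

\begin{proof}
The functions of time that we differentiate below are locally
Lipschitz, and the differential inequalities hold almost everywhere.

{\bf Step 1: the envelope.} Let $\sigma=9/80$ and
$M=|w|+\sigma r\mu|v|$. We have $\sigma-\kappa\geq1/80\geq\sigma\mu$
and $r\leq1$, so \eqref{abs} gives
\[
 \dot M\leq-r(1-\sigma)|w|-r(\sigma-\kappa)|v|+\sigma r|f|
 \leq-r(1-\sigma)M+\sigma r|f| .
\]
Define $Q$ by
\begin{equation}\label{Q}
 \dot Q=-r(1-\sigma)Q+\sigma r|f|,\qquad Q(0)=M(0)+1 .
\end{equation}
Then $Q>M\geq|w|$, and $\limsup Q\leq2\sigma/(1-\sigma)<1$. By Lemma
\ref{bounds}, $\limsup|v|\leq20/9$. After discarding a finite time
interval we may assume that $Q\leq1$ and $|v|\leq5/2$.

{\bf Step 2: the gain of the envelope.} Let $\xi=\eta+\mu v$, so that
$\dot\xi=f(\eta)+\gamma$. Let $\Phi$ be the continuous piecewise linear
function with $\Phi(0)=0$, slope $1$ where $f\geq0$ and slope $-1$
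where $f<0$. Since $|f(\xi)-f(\eta)|\leq\mu|v|$,
\[
 \ddt\Phi(\xi)\geq|f(\xi)|-\mu|v|-|w|\geq|f(\eta)|-2\mu|v|-|w| .
\]
(At almost every time when $\xi$ is at a corner of $\Phi$ we have
$\dot\xi=0$, so either slope may be used there.) By \eqref{abs}, the
function $A=\Phi(\xi)-2\mu^2|v|$ satisfies
\[
 \dot A\geq(1-2\mu)|f|-(1+2\mu)|w|\geq\frac79|f|-\frac{11}9Q .
\]
Use this to eliminate $|f|$ from \eqref{Q}. As $9\sigma/7=81/560$, we
obtain
\begin{equation}\label{gain}
 \ddt\left(\frac Qr-\frac{81}{560}A\right)
 \leq-\left(1-\frac{18\sigma}{7}\right)Q\leq-0.7\,Q .
\end{equation}

{\bf Step 3: the staircase.} Since $\cos\phi=r/|Z|\leq1/20$, the number
$a$ in \eqref{normal} satisfies $|a-1|\leq1/200$. Define
\[
 W=a\left(\eta-\frac\pi2\right)+\mu v+h+\frac{\mu v^2}{20},\qquad
 W_n=W-2\pi an\quad(n\in\mathbb Z).
\]
From \eqref{ESE} and \eqref{normal},
\begin{equation}\label{Wdot}
\begin{aligned}
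 \dot W&=\left(1+\frac v{10}\right)f-\frac{v^2}{10}
 +v\left(\frac\gamma{10}-\Re\frac wZ\right)\\
 &\leq\left(1+\frac v{10}\right)f-\frac{v^2}{10}+0.15\,|v|Q .
\end{aligned}
\end{equation}
The formula
\[
 \chi=\begin{cases}n+4W_n/Q&\text{if }-Q/4\leq W_n\leq0,\\
 n&\text{if }\ 0\leq W_n\leq2\pi a-Q/4,\end{cases}\qquad n\in\mathbb Z,
\]
defines a locally Lipschitz function of
$(W,Q)\in\mathbb R\times(0,1]$. We claim that
\begin{equation}\label{chi}
 \dot\chi\leq0.7\,Q .
\end{equation}
On the flat pieces $\dot\chi=0$ almost everywhere. So suppose that
$-Q/4\leq W_n\leq0$, and put $x=\eta-\pi/2-2\pi n$. From
$|h|\leq Q/20$ and $\mu(1+|v|/20)\leq1/8$ we get
\begin{equation}\label{x}
 a|x|\leq0.3\,Q+|v|/8 .
\end{equation}
Now $f=(1-\cos x)-(1-\beta)$ and $3/4\leq1+v/10\leq5/4$. Therefore
\[
 \left(1+\frac v{10}\right)f+\frac\sigma4|f|
 \leq\frac{5+\sigma}{8}x^2-\frac{3-\sigma}{4}(1-\beta)\leq0.64\,x^2 .
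\]
We have $\dot Q\leq\sigma|f|$ by \eqref{Q}, $0\leq-W_n/Q\leq1/4$ and
$0.64/a^2\leq2/3$. Using \eqref{Wdot} and \eqref{x}, we find
\begin{align*}
 \frac Q4\dot\chi=\dot W-\frac{W_n}{Q}\dot Q
 &\leq\frac23\left(0.3\,Q+\frac{|v|}8\right)^2-\frac{v^2}{10}
   +0.15\,|v|Q\\
 &=0.06\,Q^2+0.2\,|v|Q-\frac{43}{480}v^2
 \leq\left(0.06+\frac{24}{215}\right)Q^2<0.175\,Q^2 .
\end{align*}
This proves \eqref{chi}.

{\bf Step 4: conclusion.} By \eqref{gain} and \eqref{chi}, the function
$\mathcal L=Q/r-\frac{81}{560}A+\chi$ is nonincreasing. Since $v$ and
$w$ are bounded, $\chi-\eta/(2\pi)$ is bounded and $A-|\eta|$ is
bounded above. So there is a constant $C$ such that
\[
 \mathcal L\geq\left(\frac1{2\pi}-\frac{81}{560}\right)\eta-C
 \qquad\text{whenever }\eta\geq0 .
\]
As $1/(2\pi)>0.15>81/560$, it follows that $\eta$ is bounded above.
\end{proof}

To include the test of \cite{NW} in our theorem, we recall its form.
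Let $\Gamma=(1+\sin\phi\cos\phi)B/K$. For $d\in(0,\Gamma]$, explicit
numbers $\omega^d_{\min}$, $\omega^d_{\max}$ and $\mathcal N(d)$ are
defined in \cite[Theorem 6.3]{NW}. That theorem asserts that the SG is
aGAS if its equilibrium points are hyperbolic and
\begin{equation}\label{H}
 \mathcal N(d)<d,\qquad\omega^d_{\max}\leq2\omega^d_{\min}
\end{equation}
for all $d\in(0,\Gamma]$. The last paragraph of its proof establishes
the following estimate.

\medskip\noindent
(NW)\ \ {\em Along any trajectory, $d_0=\limsup|\gamma|<\Gamma$. If
$d_0>0$ and $\omega^d_{\max}\leq2\omega^d_{\min}$ for all
$d\in[d_0,\Gamma]$, then $d_0\leq\mathcal N(d_0)$.}

\medskip
We can now state the main result. The constants are those in
\eqref{const}, \eqref{ab}, \eqref{normal}, \eqref{vm} and \eqref{ahat}.
The estimate (NW) is used only for the last sentence of part (c).

\begin{theorem}\label{main}
Consider the SG model \eqref{SG}.

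{\rm(a)} Suppose that \eqref{strong} holds, or that
$\hat\alpha\geq\sqrt2$. Then the SG is aGAS if and only if $|\beta|<1$.

{\rm(b)} Suppose that $D_p|z|>B$. Let $(b,\varepsilon)$ be either of
the pairs
\begin{equation}\label{pairs}
 \left(1,\ \kappa v_m\right),\qquad
 \left(a,\ \frac{K\kappa v_m}{D_p|z|}
 \sqrt{v_m^2+(\alpha+a\alpha^2)^2}\right).
\end{equation}
If $|\beta|<\beta_c(b\alpha)-\varepsilon$, then the SG is aGAS. If
$|\beta|>\beta_c(b\alpha)+\varepsilon$, then it slips.

{\rm(c)} Suppose that $D_p>D_*$. If $|\beta|<\beta_c(\hat\alpha)$, then
the SG is aGAS. It is also aGAS if $|\beta|<\beta_c(\alpha)$ and
\eqref{H} holds for those $d$ (if any) with
$\beta_c(\alpha)-|\beta|\leq d\leq\Gamma$.
\end{theorem}

\begin{proof}
We apply the lemmas with $\beta\geq0$, as explained after \eqref{ESE}.
In all three parts $D_p>D_*$, so Lemma \ref{dich} is available.

(b) Here $\kappa<1$. For both pairs in \eqref{pairs}, every solution of
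\eqref{ESE} gives a solution of \eqref{pert} with bounded $u$. For the
first pair take $u=v$, $e_1=0$ and $e_2=\gamma$, so that $e\leq|w|$.
For the second, according to \eqref{normal}, take $u=v+\alpha^2h$,
$e_1=-\alpha^2h$ and $e_2=-v\Re(w/Z)$. Then
\[
 e=|v|\left|\Re\frac wZ\right|+(\alpha+a\alpha^2)
 \left|\Im\frac wZ\right|
 \leq\frac{|w|}{|Z|}\sqrt{v^2+(\alpha+a\alpha^2)^2}.
\]
In both cases Lemma \ref{bounds} gives $\limsup e\leq\varepsilon$. The
first claim now follows from Lemmas \ref{barrier}(i) and \ref{dich}.

Next let $\beta-\varepsilon>\beta_c(b\alpha)$ and take $\mathcal O$
from Lemma \ref{barrier}(ii). Consider the open set of initial states
with
\[
 (\eta,u)\in\mathcal O,\qquad|v|<\beta+\kappa v_m,\qquad|w|<\kappa v_m .
\]
Since $b\geq1-\kappa$, we have
$\beta/b\leq\beta/(1-\kappa)\leq\beta+\kappa v_m$. So this set contains
all states with $w=0$ and $(\eta,v)\in\mathcal O$, and it is nonempty.
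For a solution starting in it, Lemma \ref{bounds} gives
$e\leq\varepsilon$ at all times, whence $\inf u>0$. As $u=0$ at
equilibrium points, the solution does not converge. By Lemma
\ref{dich}, $\eta\to+\infty$.

(c) The first claim follows from Lemmas \ref{Leonov} and \ref{dich}.
For the second, let $d_0=\limsup|\gamma|$ along some trajectory. If
$d_0\geq\beta_c(\alpha)-|\beta|$, then (NW) and \eqref{H} give
$d_0\leq\mathcal N(d_0)<d_0$, which is impossible. So
$|\beta|+d_0<\beta_c(\alpha)$. Apply Lemma \ref{barrier}(i) with $b=1$,
$e_1=0$, $e_2=\gamma$, and then Lemma \ref{dich}.

(a) The necessity of $|\beta|<1$ was noted in Section 4, so let
$0\leq\beta<1$. If $\hat\alpha\geq\sqrt2$, then
$\beta_c(\hat\alpha)=1$ and (c) applies. Condition \eqref{strong} means
that $\mu\leq1/9$, $|Z|\geq20$ and $\kappa\leq1/10$. If $r\leq1$, we
use Lemmas \ref{stair} and \ref{dich}. If $r>1$, we take $\lambda=3/4$
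in \eqref{ahat}. Since $\kappa_*\leq1/20$, this gives
$\hat\alpha^2\geq3(1-\frac1{12}-\frac15)>2$, and (c) applies again.
\end{proof}

The next two propositions show that the theorem contains
\cite[Theorem 6.3]{NW}, and that the number $D_*$ in part (c) cannot be
lowered.

\begin{proposition}
If \eqref{H} holds for all $d\in(0,\Gamma]$, then
$|\beta|<\beta_c(\alpha)$ and $D_p>6D_*$. In particular, the second
condition in Theorem {\rm\ref{main}(c)} is satisfied.
\end{proposition}

\begin{proof}
By \cite[Remark 6.4]{NW} and the first paragraph of the proof of
\cite[Theorem 6.3]{NW}, all small $d>0$ satisfy $|\beta|+d<1$ and
$\alpha>2\sin\left(\frac12\arcsin(|\beta|+d)\right)$. So Theorem
\ref{Tricomi}(iii) gives $|\beta|<\beta_c(\alpha)$. When $|\beta|<1$,
the definitions in \cite[Lemma 6.1 and Theorem 6.3]{NW} yield
\[
 \alpha\omega^d_{\max}\geq\Im Z+d,\qquad
 \alpha\omega^d_{\min}\leq\Im Z-d .
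\]
Thus \eqref{H} at $d=\Gamma$ implies $3\Gamma\leq|Z|$. Since
$\Gamma\geq B/K=\kappa|Z|$, we get $\kappa\leq1/3$ and
$\kappa_*<1/6$.
\end{proof}

\begin{proposition}
Fix all the parameters except $J$. If $\beta=0$ and $D_p>D_*$, then the
SG is aGAS for every $J>0$. If $\beta\neq0$ or $D_p<D_*$, then it slips
for all sufficiently large $J$.
\end{proposition}

\begin{proof}
The first claim is a case of Theorem \ref{main}(c). For the second,
note that $J$ enters \eqref{ESE} only through $\mu=JK/D_p^2$. Put
\[
 T(\nu)=\beta-\nu\left(1+\Re\frac{c}{Z+j\nu}\right).
\]
There is a real $\nu$ with $\nu T(\nu)>0$. If $\beta\neq0$, any small
$\nu$ with the sign of $\beta$ will do. If $\beta=0$, the bracket
equals $1+\kappa\cos\vartheta\cos(\vartheta+\phi)$, where
$\vartheta=\arg(Z+j\nu)$ ranges over $(-\pi/2,\pi/2)$. At
$\vartheta=(\pi-\phi)/2$ this is $1-\kappa_*<0$, so it is negative for
some $\nu\neq0$.

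Fix such a $\nu$ and work in the set $|\zeta|<\kappa|Z|$, which is
forward invariant by \eqref{zeta}. The function
$\Psi=\mu v-(\cos\eta)/\nu+\Im[w/(Z+j\nu)]$ satisfies
\[
 \dot\Psi=T(\nu)+(v-\nu)\left(\frac{\sin\eta}{\nu}-1
 -\Re\frac{\zeta}{Z+j\nu}\right).
\]
Both $|\Psi-\mu v|$ and the modulus of the last bracket are bounded by
a constant $C$ independent of $\mu$. When $\Psi=\mu\nu$ we have
$|v-\nu|\leq C/\mu$, so $\nu\dot\Psi>0$ if $\mu$ is large. Then the
nonempty open set where $\nu(\Psi-\mu\nu)>0$ is forward invariant. In
it $v\operatorname{sign}\nu\geq|\nu|-C/\mu$, which is positive for
large $\mu$.
\end{proof}

\begin{remark}
Theorem \ref{Tricomi}(iii) implies $\ell\leq2.1\,\beta_c(\alpha)$. So
for $\kappa<1/2$, the first pair in \eqref{pairs} shows that the SG
\[
 \text{is aGAS if }\ |\beta|<(1-3.1\kappa)\beta_c(\alpha),\qquad
 \text{slips if }\ |\beta|>\frac{1+1.1\kappa}{1-2\kappa}\beta_c(\alpha).
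\]
The relative gap is $O(\kappa)$, uniformly in all the other parameters.
For bounded $\alpha$ and $|\beta|\leq1$, the second pair reduces the
error by a further factor of order $K/(D_p|z|)$.
\end{remark}

\begin{remark}
We do not claim that the conditions of \cite{BSOE,SEOB} formally imply
ours for all parameter values. However, no sufficient condition can
certify a larger range of $\beta$ than part (a) where it applies, and
none can go beyond the upper bound in part (b) where that applies.
\end{remark}

\section{Application and examples}

We return to the 500\,kW synchronverter of \cite[Example 7.1]{NW}. In
SI units its data are $\omega_g=100\pi$, $V=6000\sqrt3$, $D_p=168.87$,
$J=20.26$ and $T_m=54640$. The checks below need only arithmetic.

\begin{example}
Without the virtual inductor, $L_s=0.0275$, $R_s=1.08$ and
$mi_f=33.11$. This is the case left open at the end of \cite{NW}, where
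their test fails. We have
\[
 p\approx39.273,\quad K\approx39520,\quad B\approx39864,\quad
 D_*\approx55.147,\quad\beta\approx-0.084 .
\]
Taking $s=2.5$ in \eqref{ahat} gives
\[
 \hat\alpha^2\geq\frac{10}{K}\,(168.87-50.65-58.90)>0.015 .
\]
By \eqref{Hayes}, $\beta_c(\hat\alpha)>0.122>|\beta|$. Hence the
synchronverter is aGAS by Theorem \ref{main}(c). Since
$B\sin\phi\cos\phi\approx4907$, the same holds for every mechanical
power $(T_m-D_p\omega_g)\omega_g$ between 30\,kW and 3\,MW. The
physical weight in Remark \ref{weight} would not suffice here, since
$B\sin^2\phi/(4p)\approx250>D_p$. \hfill$\square$
\end{example}

\begin{example}
With the virtual inductor, $L_s=0.82506$, $R_s=32.4$ and $mi_f=51.67$.
Now
\[
 K\approx2055.7,\quad B\approx3235.9,\quad\kappa\approx0.06052,\quad
 |Z|\approx26.01,\quad\alpha\approx0.8275,\quad a\approx0.9927 .
\]
Let $T_m$ vary. For $|\beta|\leq1$ we have $v_m<2.13$, and the second
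pair in \eqref{pairs} has $\varepsilon<0.013$. Thus the SG is aGAS if
$|\beta|<\beta_c(a\alpha)-0.013$, and it is not aGAS if
$|\beta|>\beta_c(a\alpha)+0.013$. By \eqref{Hayes},
$\beta_c(a\alpha)>0.74$. So the pendulum gives the stability boundary
of this fourth order system with a relative error below $2\%$.

For smaller inertia the criterion is exact. If $J\leq6$, then $s=13$ in
\eqref{ahat} gives $\hat\alpha^2>2.1$, so the SG is aGAS if and only if
$|\beta|<1$. If $J\leq1.5$, this equivalence holds for {\em every}
$R_s>0$. Indeed, for all $R_s$ we have $K<2072$ and $D_p|z|>53000$, so
that \eqref{strong} is satisfied. \hfill$\square$
\end{example}

\end{document}
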